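\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Bregman Extension of the BFGS Update:\\ An Elementary Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kanamori and Ohara that a $V$-Bregman
divergence has a unique minimizer under the secant condition, and that the minimizer
is a self-scaling BFGS update. In a suitable basis the constraint disappears, and the
arithmetic-geometric mean inequality leaves a function of one variable whose
derivative changes sign once. Existence, uniqueness and the update formula follow
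together. The proof needs no Lagrange multiplier, no inverse update formula and no
convexity of a matrix function. It works under weaker assumptions on $V$, which admit
the classical self-scaling parameter. The invariance properties of the update follow
from the same scalar equation.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This article aims at an elementary derivation of the quasi-Newton updates that
Kanamori and Ohara \cite{KO1,KO2} obtained from Bregman divergences. To minimize a
smooth function $f:\Real^n\to\Real$, a quasi-Newton method takes steps
$x_{k+1}=x_k-\alpha_kB_k^{-1}\nabla f(x_k)$, with a positive definite matrix $B_k$
standing in for the Hessian. We look at a single step, and write
\[
 s=x_{k+1}-x_k,\qquad y=\nabla f(x_{k+1})-\nabla f(x_k).
\]
The next matrix has to satisfy the secant condition $B_{k+1}s=y$. When $s^\top y>0$,
the most common choice is the BFGS update
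\begin{equation}
 \label{eqn:BFGS}
 B^{BFGS}[B_k;s,y]=B_k-\frac{B_kss^\top B_k}{s^\top B_ks}+\frac{yy^\top}{s^\top y}.
\end{equation}

Fletcher \cite{Fletcher} proved that \eqref{eqn:BFGS} minimizes
$\tr(B_k^{-1}B)-\log\det B$ among the positive definite solutions of $Bs=y$.
G\"uler, G\"urtuna and Shevchenko \cite{GGS} simplified the argument by working in the
space of symmetric matrices, and Pavon \cite{Pavon} gave a derivation through a
regularized Lagrangian. Kanamori and Ohara replaced $-\log\det B$ with a general
potential $V(\det B)$. Their main theorem \cite[Theorem 4]{KO1}, which is also
\cite[Theorem 1]{KO2}, says that the minimizer is still unique and identifies it as an
affine combination of \eqref{eqn:BFGS} and $yy^\top/s^\top y$.

Their proof \cite[Appendix A]{KO1} is the only one we know for general $V$. It takes
the formula as given and verifies it. A lemma on a scalar equation and the rank-one
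determinant identity show that some matrix satisfies the formula. This matrix is
inverted by means of the duality between the BFGS and DFP updates. A multiplier vector
is then exhibited, which puts the gradient of the objective in the normal space
described in \cite{GGS}. Finally, optimality and uniqueness are deduced from the strict
convexity of $V(\det B)$, a result quoted from Ohara and Eguchi \cite{OE}.

We solve the minimization problem directly. Of the steps just listed, only the
monotonicity of a scalar function is retained. The others are replaced by a choice of
basis and the arithmetic-geometric mean inequality. Both tools have a history in this
subject. Bases adapted to $B_k$ and $s$ appear in Powell's factored form of the BFGS
update \cite{Powell} and in the least-change analysis of Liu and Vander Wiel
\cite{LV}. Dennis and Wolkowicz \cite{DW} connected self-scaling updates with the ratio
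of the arithmetic and geometric means of eigenvalues. Our contribution is the
observation that these tools prove the theorem for all potentials at once.

The article is arranged as follows. Section \ref{sec:divergence} recalls the
$V$-Bregman divergence. Section \ref{sec:update} contains the theorem and its complete
proof. In Section \ref{sec:invariance} we deduce the invariance of the update, and
Section \ref{sec:conclusion} concludes. An example on sparse projections is placed in
the Appendix.

As for notation, $\Real_+$ is the set of positive reals, $\GL(n)$ is the set of
invertible real $n$ by $n$ matrices, and $\PD(n)$ consists of the symmetric positive
definite ones. We write $I$ for an identity matrix, $e_1$ for the first coordinate
vector, and $(v,Z)$ for the matrix $Z$ with the column $v$ attached on its left.

\section{Bregman Divergences on Positive Definite Matrices}
\label{sec:divergence}
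We first fix the class of objective functions. For a differentiable function
$V:\Real_+\to\Real$, put $\nu(z)=-zV'(z)$, and for $P,Q\in\PD(n)$ put
\begin{equation}
 \label{eqn:DV}
 D_V(P,Q)=V(\det P)-V(\det Q)+\nu(\det Q)\big(\tr(Q^{-1}P)-n\big).
\end{equation}

\begin{definition}[Potential and $V$-Bregman divergence \cite{KO1}]
 \label{def:potential}
 A strictly convex, decreasing function $V$ of class $C^3$ is a potential if
 \[
  \beta(z):=\frac{z\nu'(z)}{\nu(z)}<\frac1n\quad(z>0),
  \qquad \lim_{z\to+0}\frac{z}{\nu(z)^{n-1}}=0.
 \]
 In this case $D_V$ is called the $V$-Bregman divergence.
\end{definition}

We shall use only the following property:
\begin{equation}
 \label{eqn:A}
 V\text{ is of class }C^1,\text{ and }\ q(z):=\frac{\nu(z)}{z^{1/n}}\
 \text{ is positive and non-increasing.}
\end{equation}
Every potential satisfies \eqref{eqn:A}, because a strictly convex decreasing function
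has $V'<0$, and $(\log q)'(z)=(\beta(z)-1/n)/z<0$.

\begin{example}
 \label{ex:power}
 Let $V(z)=(1-z^\gamma)/\gamma$, read as $-\log z$ when $\gamma=0$. Then
 $\nu(z)=z^\gamma$. Definition \ref{def:potential} requires $\gamma<1/n$, while
 \eqref{eqn:A} also allows $\gamma=1/n$.
\end{example}

\section{Quasi-Newton Updates based on $V$-Bregman Divergences}
\label{sec:update}
The $V$-BFGS update is defined by the problem
\begin{equation}
 \label{eqn:problem}
 \min_{B\in\PD(n)}\ D_V(B,B_k)\quad\text{subject to}\ \ Bs=y.
\end{equation}
We now prove the theorem of Kanamori and Ohara, under the hypothesis \eqref{eqn:A}.

\begin{theorem}[$V$-BFGS update formula]
 \label{thm:main}
 Let $V$ be a potential, or any function satisfying \eqref{eqn:A}. If $B_k\in\PD(n)$
 and $s^\top y>0$, then \eqref{eqn:problem} has exactly one optimal solution
 $B_{k+1}$. It is the unique matrix in $\PD(n)$ such that
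 \begin{equation}
  \label{eqn:formula}
  B_{k+1}=\theta\,B^{BFGS}[B_k;s,y]+(1-\theta)\frac{yy^\top}{s^\top y},
  \qquad \theta=\frac{\nu(\det B_{k+1})}{\nu(\det B_k)}.
 \end{equation}
\end{theorem}

\begin{proof}
For $n=1$, both the constraint and \eqref{eqn:formula} say that $B_{k+1}=y/s$. So let
$m=n-1\geq1$, and put
\[
 \nu_k=\nu(\det B_k),\qquad
 u=\frac{y}{\sqrt{s^\top y}},\qquad w=\frac{B_ks}{\sqrt{s^\top B_ks}}.
\]

\emph{Step 1: removing the constraint.}
For the inner product $a^\top B_k^{-1}b$, the vector $w$ has length one and its
orthogonal complement is the hyperplane $\{v\mid s^\top v=0\}$. Complete $w$ to an
orthonormal basis $(w,Z)$ for this inner product. Then
\[
 Z^\top s=0,\qquad Z^\top B_k^{-1}Z=I,\qquad
 B_k=(w,Z)(w,Z)^\top=ww^\top+ZZ^\top .
\]
Since $u$ lies outside the hyperplane, $W=(u,Z)$ is invertible, and we may substitute
$B=WAW^\top$ with $A\in\PD(n)$. We have $W^\top s=\sqrt{s^\top y}\,e_1$ and
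$y=\sqrt{s^\top y}\,We_1$. Hence $Bs=y$ means $Ae_1=e_1$, that is, $A=\diag(1,X)$. The
feasible matrices are therefore exactly
\[
 B(X)=W\diag(1,X)W^\top=uu^\top+ZXZ^\top,\qquad X\in\PD(m).
\]
With $c=(\det W)^2$, we get $\det B(X)=c\det X$ and
$\tr(B_k^{-1}B(X))=u^\top B_k^{-1}u+\tr X$. Up to an additive constant, the objective
is thus $V(c\det X)+\nu_k\tr X$.

\emph{Step 2: reduction to one variable.}
Let $\theta=(\det X)^{1/m}$. The arithmetic-geometric mean inequality for the
eigenvalues of $X$ gives
\[
 V(c\det X)+\nu_k\tr X\ \geq\ g(\theta):=V(c\theta^m)+m\nu_k\theta,
\]
with equality if and only if $X=\theta I$. So the optimal solutions are the matrices
$B(\theta I)$ for which $\theta$ minimizes $g$ on $\Real_+$.

\emph{Step 3: the scalar problem.}
We have
\begin{equation}
 \label{eqn:derivative}
 \frac{g'(\theta)}{m}=\nu_k-\frac{\nu(c\theta^m)}{\theta}
 =\nu_k-\Big(\frac{c}{\theta}\Big)^{1/n}q(c\theta^m).
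\end{equation}
The factor $(c/\theta)^{1/n}$ decreases strictly from $\infty$ to $0$. So does its
product with $q(c\theta^m)$, because $q$ is positive and non-increasing. Hence the
continuous function $g'$ has exactly one zero $\theta_k$, where it passes from negative
to positive, and $B(\theta_kI)$ is the unique optimal solution.

Finally, \eqref{eqn:BFGS} equals $B_k-ww^\top+uu^\top=uu^\top+ZZ^\top$. The first
equation of \eqref{eqn:formula} thus reads $B_{k+1}=B(\theta I)$. The second then reads
$\theta=\nu(c\theta^m)/\nu_k$, which by \eqref{eqn:derivative} means $\theta=\theta_k$.
\end{proof}

To compute the update one does not have to construct $Z$. Put
\[
 b=\det B_k,\qquad r=\frac{s^\top y}{s^\top B_ks}.
\]
Since $s^\top(u-\sqrt r\,w)=0$, the vector $u-\sqrt r\,w$ is a combination of the
columns of $Z$. Hence $\det W=\sqrt r\,\det(w,Z)$ and $c=br$. The coefficient in
\eqref{eqn:formula} is therefore the unique positive root $\theta=\theta(b,r)$ of
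\begin{equation}
 \label{eqn:scalar}
 \theta\,\nu(b)=\nu(b\,r\,\theta^{n-1}).
\end{equation}

\begin{example}
 \label{ex:power-update}
 For $\nu(z)=z^\gamma$ with $\gamma\leq1/n$, equation \eqref{eqn:scalar} gives
 \[
  \theta=r^{\gamma/(1-(n-1)\gamma)},
 \]
 as found in \cite{KO1} for $\gamma<1/n$. The case $\gamma=0$ is Fletcher's theorem.
 The endpoint $\gamma=1/n$ gives $\theta=s^\top y/s^\top B_ks$, the classical
 parameter of the self-scaling method \cite{OL}.
\end{example}

\begin{remark}
 By \cite[Proposition 2]{KO2}, no potential in the sense of Definition
 \ref{def:potential} produces the classical parameter. This agrees with Example
 \ref{ex:power-update}. For $\gamma=1/n$ we have $D_V(tQ,Q)=0$ for all $t>0$, so $D_V$
 is not strictly convex in its first argument. Theorem \ref{thm:main} shows that the
 minimizer under the secant condition is unique nevertheless.
\end{remark}

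\section{Invariance under Linear Changes of Variables}
\label{sec:invariance}
Equation \eqref{eqn:scalar} also yields the invariance results
\cite[Theorems 5 and 6]{KO1}. The change of variables $\widetilde x=Tx$ with
$T\in\GL(n)$ turns the data of the update into
\[
 \widetilde B_k=(T^\top)^{-1}B_kT^{-1},\qquad \widetilde s=Ts,\qquad
 \widetilde y=(T^\top)^{-1}y .
\]
Let $\widetilde B_{k+1}$ be the $V$-BFGS update for these data. We call the update
invariant under $T$ if $T^\top\widetilde B_{k+1}T=B_{k+1}$ whenever $B_k\in\PD(n)$ and
$s^\top y>0$.

\begin{theorem}
 Let $n\geq2$ and assume \eqref{eqn:A}. The update is invariant under every $T$ with
 $\det T=\pm1$. It is invariant under every $T\in\GL(n)$ if and only if
 $\nu(z)=\nu(1)z^\gamma$ for some $\gamma$.
\end{theorem}

\begin{proof}
The change of variables preserves $r$ and replaces $b$ with $b/(\det T)^2$. The
matrices $uu^\top$ and $ZZ^\top=B_k-ww^\top$ transform in the same way as $B_k$. Hence
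\[
 T^\top\widetilde B_{k+1}T-B_{k+1}
 =\big\{\theta\big(b/(\det T)^2,r\big)-\theta(b,r)\big\}ZZ^\top ,
\]
which proves the first claim. Since $ZZ^\top\neq0$ and all pairs $(b,r)\in\Real_+^2$
occur, invariance under $\GL(n)$ means that $\theta(b,r)$ does not depend on $b$. This
holds when $\nu(z)=\nu(1)z^\gamma$, because $b$ cancels from \eqref{eqn:scalar}.

Conversely, suppose that $\theta(b,r)$ does not depend on $b$, and rescale $V$ so that
$\nu(1)=1$. Given $z>0$, take $r=z/\nu(z)^{n-1}$. Then $\theta=\nu(z)$ solves
\eqref{eqn:scalar} for $b=1$, and hence for every $b$. As in \cite{KO1}, we arrive at
$\nu(z)\nu(b)=\nu(bz)$, whose positive continuous solutions are the powers of $z$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}
We have derived the $V$-BFGS formula from a change of basis, the arithmetic-geometric
mean inequality and the sign of one derivative. The argument also explains why every
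potential leads to a self-scaling update. Among the feasible matrices with a prescribed
determinant, a self-scaling BFGS matrix has the smallest value of $\tr(B_k^{-1}B)$.
This fact does not involve $V$, which serves only to select the determinant.

The sparse updates of \cite[Section 5]{KO1} are a separate problem, and we have not
treated them. In our proof, existence comes from the factor $\theta^{-1/n}$ in
\eqref{eqn:derivative}, which is present because the secant condition leaves only $n-1$
directions to be rescaled. A sparsity constraint allows all $n$ directions to shrink,
and the Appendix shows that a minimizer may then fail to exist.

\appendix
\section{An Example on Sparse Projections}
This example is not used in the proofs above. Let $n=2$ and $V(z)=-2\log(1+\sqrt z)$.
Then
\[
 V'(z)=-\frac{1}{\sqrt z+z},\qquad \nu(z)=\frac{\sqrt z}{1+\sqrt z},\qquad
 \beta(z)=\frac{1}{2(1+\sqrt z)},
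\]
so $V$ is a potential. Define $Q$ by
$Q^{-1}=\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)$, so that $\det Q=1$.
For $a_1,a_2>0$, the divergence $D_V(\diag(a_1,a_2),Q)$ equals a constant plus
\[
 a_1+\tfrac52a_2-2\log(1+\sqrt{a_1a_2}).
\]
This expression is positive, since $a_1+a_2\geq2\sqrt{a_1a_2}$ and $t>\log(1+t)$ for
$t>0$. It tends to $0$ as $a_1,a_2\to0$. Thus $Q$ has no projection onto the positive
definite diagonal matrices, although their sparsity graph has no edges and so is
chordal. The existence assertion of \cite[Theorem 7]{KO1}, as stated in the arXiv
version, therefore needs a further assumption on $V$.

\end{document}
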